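\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Rc{\mathcal{R}}
\def\Oc{\mathcal{O}}
\def\one{\mathbf{1}}
\def\eps{\epsilon}
\def\Com{\mathrm{Com}}
\def\Dm{\Delta_{\min}}
\def\alg{\mbox{CoSV}}

\title{Optimal Regret with the Fewest Communication Rounds\\ in Collaborative Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regret minimization in the collaborative bandit model, where each of $M$ agents values each of $K$ arms by a weighted average of the rewards of all agents. The best known algorithm has regret $\Oc(c^*\log T)$ with about two communication rounds, but it must know the horizon $T$, and its guarantee requires $T$ to be doubly exponential in the inverse of the smallest gap $\Dm$. We give an algorithm that does not know $T$, comes arbitrarily close to the optimal regret constant, and communicates finitely many times over an infinite horizon. For bounded means and every weight matrix, its regret is $\Oc(c^*(\log T+M\log(KM)))$ at every horizon, and a term linear in $M$ is necessary. When tuned to $T$, it attains the exact constant uniformly over all such instances, using about $\lceil 2\log(1/\Dm)/\log\log T\rceil$ rounds. On a fixed instance this is a single round. We prove a matching lower bound on the number of rounds, including the constant $2$.
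\end{abstract}

\section{Introduction}

A bandit learner repeatedly chooses among arms with unknown reward distributions. It is judged by its \emph{regret}, the reward lost by not always choosing the best arm. On a fixed instance, the least achievable regret after $T$ steps is asymptotically a constant times $\log T$, where the constant is the cost of ruling out the inferior arms \citep{lai1985}.

We consider the collaborative model of \citet{reda2022}, which extends the personalized federated bandits of \citet{shi2021}. Each agent observes only its \emph{local} rewards, while its regret is measured in \emph{mixed} rewards, which are weighted averages over all agents. For example, a clinic may choose treatments for a population of which it sees only a part.

In general no agent can find its best arm alone, so the agents must communicate. This raises two questions. How many communication rounds does optimal regret require? And from which horizon onward can optimal regret be guaranteed?

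\subsection{Related Work and Contribution}

\citet{shi2021} obtained logarithmic regret for a special family of weights. For general weights, \citet{reda2022} proved an asymptotic lower bound $c^*\log T$. \citet{shidani2024} matched its order with the CExp$^2$ algorithm. Their main theorem bounds the regret by $\Oc(c^*\log T)$ plus an instance-dependent multiple of $(\log\log T)^4$, for $T\ge T_0$, and their algorithm uses $2+o(1)$ rounds in expectation. CExp$^2$ takes $T$ as an input. Its analysis gives a leading constant of at least $432c^*$ and requires $T_0\ge\exp(\exp(2/\Dm))$.

We introduce \emph{collaborative screening and verification} (\alg). Let $C^*\in[c^*,2c^*]$ be the exact constant in the lower bound. For means in $[0,1]$, our results are the following.
\begin{enumerate}
\item \textbf{Finite communication for all time.} Without knowing $T$, \alg\ has regret $(1+\Oc(\eps))C^*\log T$ plus a lower order term. Its expected number of rounds over the \emph{infinite} horizon is $\Oc(1+\log(1/\Dm))$, whatever $\eps$, $K$ and $M$ are.
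\item \textbf{A threshold $T_0$ free of the gaps.} For every weight matrix and every $T$, the regret is $\Oc(c^*(\log T+M\log(KM)))$. Hence $\log T_0=M\log(KM)$ suffices. Any threshold that is free of the gaps and the weights must have $\log T_0=\Omega(M)$, already for two arms.
\item \textbf{The optimal number of rounds.} For fixed $K,M$ and known $T$, \alg\ has regret at most $(1+o(1))C^*\log T$ uniformly over weights and instances. It uses $1+o(1)$ rounds on a fixed instance, and about $\lceil2\log(1/\Dm)/\log\log T\rceil$ rounds when the gaps shrink with $T$. Every algorithm with a uniform $\Oc(c^*\log T)$ guarantee needs this many in the worst case, for gaps down to $T^{-1/2}\log T$.
\end{enumerate}

Like CExp$^2$, our algorithm solves the lower bound program with estimated gaps. The agents also check their own data and speak only when a check fails. This idea comes from distributed stream monitoring \citep{sharfman2007}, and related triggers were used for agents with identical rewards by \citet{yang2023}. Our first new ingredient is to \emph{add up} small solutions of the program, one per phase, each involving only the gaps visible so far. This preserves the exact constant even though the gaps are discovered at very different times. The second is an analysis that compares a run without alarms to a single reference instance, even when the confidence intervals are wrong.

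\subsection{Paper Structure}

Section~\ref{sec:PF} gives the model, the regret lower bound and the confidence intervals. Section~\ref{sec:alg} presents \alg, its guarantees and the matching lower bounds. Section~\ref{sec:anal} proves the main theorem. Appendix~\ref{app:rw} discusses further literature, and the other appendices contain the remaining proofs.

\section{Problem formulation}\label{sec:PF}

There are $M$ agents and $K\ge2$ arms. At each time $t$, agent $n$ plays an arm $k=\pi_n(t)$ and observes a local reward with mean $\mu_{k,n}$. Rewards are independent, $1$-sub-Gaussian, and identically distributed for each pair $(k,n)$. The known weight matrix $W$ satisfies $w_{n,m}\ge0$ and $\sum_nw_{n,m}=1$. For any $\lambda\in\mathbb{R}^{K\times M}$, let $\lambda'_{k,m}=\sum_nw_{n,m}\lambda_{k,n}$ be the mixed means, and define
\begin{equation}\label{eq:gaps}
\Delta_{k,m}(\lambda)=\max_j\lambda'_{j,m}-\lambda'_{k,m},\qquad
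D_{k,m}(\lambda)=\min_{j\ne k}\max\{\Delta_{k,m}(\lambda),\Delta_{j,m}(\lambda)\}.
\end{equation}
We omit the argument when $\lambda=\mu$. As in earlier work, each agent $m$ has a unique best arm $k^*_m$ under $\mu'$. Thus $D_{k,m}=\Delta_{k,m}$ for $k\ne k_m^*$, while $D_{k_m^*,m}$ is the gap of the runner-up. Let $D_k=\min_mD_{k,m}$ and $\Dm=\min_kD_k$. The regret is
\[
\Rc(T)=\E\Big[\sum_{t=1}^T\sum_{m=1}^M\Delta_{\pi_m(t),m}\Big].
\]
Every play is charged, including those an agent makes while it waits for others to finish exploring.

After any time step, any agent may send a message, which a server broadcasts. Following \citet{reda2022}, each step at which anything is sent counts as one \emph{communication round}. Let $\Com(T)$ be the number of rounds up to time $T\le\infty$. Our algorithm sends only sample means and one-bit alarms. Our lower bounds allow arbitrary messages and shared randomness. The notations $\Oc$ and $\lesssim$ hide absolute constants only.

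\subsection{Regret Lower Bound}

For $q\in[0,\infty]^{K\times M}$, let $v_{k,m}(q)=\sum_{n:w_{n,m}>0}w_{n,m}^2/q_{k,n}$. We use $1/0=\infty$ and $1/\infty=0\cdot\infty=0$. Define
\begin{align*}
c^*&=\inf\Big\{\sum_{k,n}q_{k,n}\Delta_{k,n}:\ v_{k,m}(q)\le\tfrac12D_{k,m}^2\ \text{ for all }m,k\Big\},\\
C^*&=\inf\Big\{\sum_{k,n}q_{k,n}\Delta_{k,n}:\ v_{k,m}(q)+v_{k^*_m,m}(q)\le\tfrac12\Delta_{k,m}^2\ \text{ for all }m,\ k\ne k^*_m\Big\}.
\end{align*}
The first constant is that of \citet{reda2022}. The second is the constant of \citet{graves1997} for this model. An algorithm is \emph{uniformly efficient} if $\Rc(T)=o(T^\gamma)$ for all $\gamma>0$ on every unit-variance Gaussian instance with unique best arms. The next lemma is standard.

\begin{lemma}\label{lem:lb}
We have $c^*\le C^*\le2c^*$. On unit-variance Gaussian instances, every uniformly efficient algorithm satisfies $\liminf_{T\to\infty}\Rc(T)/\log T\ge C^*$.
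\end{lemma}

We will compare the lower order terms of the regret with $C^*$ through the following bounds.

\begin{lemma}\label{lem:three}
Each of the following sums is at most $C^*$:
\[
\sum_k\frac1{D_k},\qquad
\sum_k\max_m\frac{\big(\sum_nw_{n,m}\sqrt{D_{k,n}}\big)^2}{D_{k,m}^2},\qquad
\sum_{k,n}D_{k,n}\max_m\frac{w_{n,m}^2}{D_{k,m}^2}.
\]
\end{lemma}

In particular, $1/\Dm\le C^*$ and $\sum_{k,m}1/D_{k,m}\le MC^*$. Set
\[
H=MC^*+\sum_{k,m}\Delta_{k,m}.
\]
Since $2\le D_{k,m}+1/D_{k,m}$ and $\sum D_{k,m}\le2\sum\Delta_{k,m}$, we have $KM\le H$. If the means lie in $[0,1]$, then $\Delta_{k,m}\le1/D_{k,m}$ and so $H\le2MC^*$.

\subsection{Confidence Intervals}

Fix an accuracy $\eps\in(0,1/100]$ and a growth factor $g\ge2$. For $x\ge1$, let
\[
G=\frac{gKM}{\eps}\ge400,\qquad \ell(x)=16\log\big(G\log(ex)\big),\qquad b(x)=\sqrt{\ell(x)/x}.
\]
The function $b$ is decreasing, because $x\ell'(x)\le16<\ell(x)$. Let $\bar X_{k,n}(N)$ be the mean of the first $N$ terms of a sequence of rewards of the pair $(k,n)$. We use the local intervals
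\[
I_{k,n}(N)=\big[\bar X_{k,n}(N)-b(N),\ \bar X_{k,n}(N)+b(N)\big].
\]
These intervals may fail with a probability much larger than $1/T$, so we also measure how badly they fail. Let
\[
\zeta_{k,n}=\frac12\sup_{N\ge1}\big(N(\bar X_{k,n}(N)-\mu_{k,n})^2-\ell(N)\big)_+,\qquad
\zeta=\sum_{k,n}\zeta_{k,n},\qquad Z=e^{\zeta/(1+2\eps)}.
\]
All the intervals contain their true means exactly when $\zeta=0$.

\begin{lemma}\label{lem:conf}
$\Pr(\zeta>0)\le\E[Z\one\{\zeta>0\}]\le G^{-4}$.
\end{lemma}

\section{Collaborative Learning in Bandits: An Algorithm with Finite Communication}\label{sec:alg}

\alg\ separates two tasks. \emph{Screening} estimates the gaps at a modest confidence level. It needs communication, but it is cheap, so its sample sizes can grow by a large factor between rounds. \emph{Verification} collects enough samples to expose a wrong estimate. It accounts for the leading term of the regret, and it needs no message unless an error is found.

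\subsection{Description of \alg\ Algorithm}

The algorithm consists of \emph{runs}, and each run consists of phases $r=1,2,\dots$. With high probability the first run never ends. Let $\theta_r=\frac12g^{-r/2}$, and let $u_r>1$ solve $3b(u_r)=\eps\theta_r$. Only the rewards of exploratory plays are recorded. We write $N_{k,n}(r)$ for the number recorded for $(k,n)$ in the current run by the end of phase $r$.

\paragraph{Initial Exploration:} In phase $1$, every agent plays every arm $N_{k,n}(1)=\lceil u_1\rceil$ times.

\paragraph{Monitoring and Communication:} At the end of phase $r$, agent $n$ sends an \emph{alarm} if, for some $k$, the intervals $I_{k,n}(N)$ with $N\le N_{k,n}(r)$ have no common point. After an alarm, all agents discard their data and start a new run.

Otherwise they form a common estimate $\hat\mu(r)$. If $r=1$, or if some pair was open in plan $r-1$ (see below), they exchange the means $\hat\mu_{k,n}(r)=\bar X_{k,n}(N_{k,n}(r))$. If not, nothing is sent and $\hat\mu(r)=\hat\mu(r-1)$.

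All agents then compute the same \emph{plan} $r$, breaking ties by a fixed rule. Write $\hat\Delta=\Delta(\hat\mu(r))$ and $\hat D=D(\hat\mu(r))$, and choose $\hat k_m$ with $\hat\Delta_{\hat k_m,m}=0$. A pair $(k,m)$ is \emph{open} if $\hat D_{k,m}<\theta_r$. Define
\begin{gather*}
p_{k,m}=\hat\Delta_{k,m}\one\{\hat\Delta_{k,m}\ge\theta_r\},\qquad
d_{k,m}=\max\{\theta_r,\hat D_{k,m}\},\qquad
A_m=\{a:\hat\Delta_{a,m}\le2\eps\theta_r\},\\
h_{n,m}=\min\{1,Mw_{n,m}\}^2,\qquad z_{k,n}=\max_m\,h_{n,m}/d_{k,m}^2.
\end{gather*}
Here $p_{k,m}$ is the price of a play, set to zero when the gap is too small to be measured yet, and $A_m$ contains the candidates for the best arm. We add the argument $r$ to these quantities when needed. Once no pair is open, none opens again in that run, and the exchanges stop.

\paragraph{Screening:} Let $P_{k,m}=(\sum_jw_{j,m}\sqrt{p_{k,j}})^2$. The screening targets are
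\begin{equation}\label{eq:screen}
s_{k,n}(r)=u_{r+1}\max_{m:\,(k,m)\text{ open}}\min\Big\{h_{n,m},\frac{P_{k,m}}{p_{k,n}}\Big\}.
\end{equation}
The ratio is $\infty$ if $p_{k,n}=0$, and an empty maximum is $0$.

\paragraph{Verification:} Let $q(r)$ solve the convex program
\begin{equation}\label{eq:oracle}
\begin{split}
&\text{minimize }\sum_{k,n}p_{k,n}q_{k,n}\quad\text{over }0\le q\le8z/\eps,\\
&\text{subject to }\ v_{k,m}(q)+v_{a,m}(q)\le\tfrac12p_{k,m}^2\quad\text{whenever }p_{k,m}>0\text{ and }a\in A_m.
\end{split}
\end{equation}
This program is feasible. Indeed, $\sum_{n:w_{n,m}>0}w_{n,m}^2/h_{n,m}\le2$, and in each constraint $d_{a,m}\le d_{k,m}=p_{k,m}$ by~\eqref{eq:gaps}. Hence
\begin{equation}\label{eq:cap}
v_{k,m}(8z/\eps)+v_{a,m}(8z/\eps)\le\tfrac\eps4(d_{k,m}^2+d_{a,m}^2)\le\tfrac\eps2p_{k,m}^2.
\end{equation}
With $\kappa=1+32\eps$, the counts to be reached in phase $r+1$ are
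\begin{equation}\label{eq:counts}
N_{k,n}(r+1)=\Big\lceil\max\Big\{u_1,\ \max_{i\le r}s_{k,n}(i),\ \kappa\log(g)\sum_{i\le r}q_{k,n}(i)\Big\}\Big\rceil.
\end{equation}

\paragraph{Exploitation:} Phase $r+1$ has length
\begin{equation}\label{eq:length}
t_{r+1}=\max\Big\{\lceil g^{r+1}\rceil,\ \max_n\sum_k\big(N_{k,n}(r+1)-N_{k,n}(r)\big)\Big\}.
\end{equation}
Each agent $n$ first reaches the counts~\eqref{eq:counts}, and then plays $\hat k_n$ until the phase ends.

\begin{algorithm}[ht]
\caption{\alg, collaborative screening and verification.}
\begin{algorithmic}
\STATE Input: weight matrix $W$, accuracy $\eps$, growth factor $g$
\STATE \textbf{Start of a run:} discard all data; each agent plays each arm $\lceil u_1\rceil$ times
\FOR{$r=1,2,\dots$}
\STATE If some agent finds its intervals inconsistent, it sends an alarm and a new run starts
\STATE If $r=1$ or plan $r-1$ had an open pair, the agents exchange their sample means
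\STATE Compute $s(r)$ from~\eqref{eq:screen} and $q(r)$ from~\eqref{eq:oracle}
\STATE Over the next $t_{r+1}$ steps, each agent $n$ reaches the counts~\eqref{eq:counts} and then plays $\hat k_n$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{the:main}
For every weight matrix, every instance and every $T\ge1$, \alg\ satisfies
\[
\Rc(T)\le\big(1+\Oc(\eps)\big)\,C^*\log T+\Oc\Big(\frac{gH}{\eps^2}\log\frac{gKM\log(eT)}{\eps}\Big).
\]
Moreover, with $r^*=\max\{1,\lceil\log_g\Dm^{-2}\rceil\}$,
\[
\E[\Com(\infty)]\le\big(1+\Oc(G^{-3})\big)r^*\qquad\text{and}\qquad\Pr\big(\Com(\infty)\le r^*\big)\ge1-G^{-4}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose that the means lie in $[0,1]$.
\begin{enumerate}
\item[(a)] With $\eps=1/100$ and $g=2$, we have $\Rc(T)=\Oc(c^*(\log T+M\log(KM)))$ for all $T\ge1$, and $\E[\Com(\infty)]=\Oc(1+\log(1/\Dm))$.
\item[(b)] Fix $K$ and $M$, and take $\eps=1/\log\log T$ and $g=\log T/(\log\log T)^4$. As $T\to\infty$, uniformly over all weight matrices and instances, $\Rc(T)\le(1+o(1))C^*\log T$ and
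\[
\E[\Com(T)]\le(1+o(1))\max\Big\{1,\Big\lceil(2+o(1))\frac{\log(1/\Dm)}{\log\log T}\Big\rceil\Big\}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Use $H\le2MC^*\le4Mc^*$. For (a), note that $M\log\log(eT)\le\log(eT)+M\log M$. For (b), $g\eps^{-2}\ell(T)=o(\log T)$ and $\log g\sim\log\log T$.
\end{proof}

On any fixed instance, with bounded means or not, the tuning in (b) gives the constant $C^*$ with $1+o(1)$ expected rounds. A single round is enough because the absence of an alarm is informative. If unscheduled messages are forbidden, one more round replaces them.

\begin{lemma}\label{lem:sched}
Suppose that $T$ is known and that the time of each round must be fixed at the previous round, or at the start. A variant of \alg\ then satisfies Theorem~\ref{the:main} at horizon $T$, with $r^*+1$ in place of $r^*$.
\end{lemma}

\subsection{Lower Bounds on Communication and on the Horizon}

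In this subsection the rewards are unit-variance Gaussian with means in $[0,1]$. We first show that the number of rounds in Corollary~\ref{cor:main}(b) is optimal.

\begin{theorem}\label{the:rounds}
Let $K=M=2$ and $w_{n,m}=1/2$. Suppose that an algorithm satisfies $\Rc(T)\le\Lambda C^*$ on all instances, for some $T$ and some $\Lambda\ge1$. Let $J\ge2$ and $r\ge1$ be integers, and let $\Gamma=\lceil J^8\Lambda\rceil$. If $\Gamma^r\le T$ and $0<\Delta\le\frac14J^{-3}\Gamma^{-(r-1)/2}$, then some instance with $\Dm=\Delta$ has
\[
\E[\Com(T)]\ge(1-133/J)\,r.
\]
\end{theorem}

To compare the two bounds, let $\Lambda$ be any constant multiple of $\log T$, and let $T^{-1/2}\log T\le\Delta=o(1)$. Take $J=\lceil\min\{\log\log T,\log(1/\Delta)\}\rceil$ and $r=1+\lfloor\log_\Gamma((4J^3\Delta)^{-2})\rfloor$. Then $\log\Gamma\sim\log\log T$, and $\Gamma^r\le J^2\Lambda/\Delta^2\le T$ for large $T$. The theorem gives
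\[
\E[\Com(T)]\ge(1-o(1))\Big\lceil(2-o(1))\frac{\log(1/\Delta)}{\log\log T}\Big\rceil.
\]
For example, if $\Delta=(\log T)^{-\gamma}$ with $\gamma>0$ and $2\gamma$ not an integer, then $\lceil2\gamma\rceil+o(1)$ rounds are necessary and sufficient. If $\Delta=T^{-\gamma}$ with $0<\gamma<1/2$, the answer is $(2\gamma+o(1))\log T/\log\log T$.

Next, the term linear in $M$ in Corollary~\ref{cor:main}(a) is needed even with unlimited communication.

\begin{lemma}\label{lem:M}
Let $K=2$ and $w_{1,m}=1$ for all $m$. For every algorithm and every $T$, some instance has $\Rc(T)\ge MC^*/32$. Hence a bound $\Rc(T)=\Oc(c^*\log T)$ on all instances requires $\log T=\Omega(M)$.
\end{lemma}

\section{Analysis}\label{sec:anal}

We now prove Theorem~\ref{the:main}, using three lemmas whose proofs are in the appendix. We may assume that each run draws its recorded rewards from its own independent sequences. Fix one run, with the variables $\zeta$ and $Z$ of Lemma~\ref{lem:conf}.

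Suppose that phases $1,\dots,R$ end without an alarm. Then there is a \emph{reference instance} $\lambda$ with $\lambda_{k,n}\in I_{k,n}(N)$ for all $k,n$ and all $N\le N_{k,n}(R)$. If $\zeta=0$, no alarm ever occurs and we take $\lambda=\mu$. Let
\[
\Omega_{k,m}(r)=\sum_nw_{n,m}\,b(N_{k,n}(r)),\qquad\phi_r(x)=\eps\max\{\theta_r,2x\}.
\]
The three lemmas hold for every plan $r\le R$. The first says that the estimates are always accurate for the reference instance.

\begin{lemma}\label{lem:ref}
We have $\Omega_{k,m}(r)\le\phi_r(D_{k,m}(\lambda))$. If $(X,\hat X)$ is either $(\Delta_{k,m}(\lambda),\hat\Delta_{k,m})$ or $(D_{k,m}(\lambda),\hat D_{k,m})$, then $|\hat X-X|\le2\phi_r(X)$. Consequently,
\begin{equation}\label{eq:dich}
\hat X\ge\theta_r\ \Rightarrow\ X\ge\theta_r/2\text{ and }|\hat X-X|\le4\eps X,\qquad\quad
\hat X<\theta_r\ \Rightarrow\ X<2\theta_r,
\end{equation}
and $d_{k,m}\ge\frac12\max\{\theta_r,D_{k,m}(\lambda)\}$.
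\end{lemma}

The second bounds the cost of one verification step when the intervals are correct.

\begin{lemma}\label{lem:cost}
If $\zeta=0$, then $\sum_{k,n}p_{k,n}(r)q_{k,n}(r)\le(1+\Oc(\eps))C^*$.
\end{lemma}

The third limits the size of an error that has survived verification.

\begin{lemma}\label{lem:robust}
For all $k$ and $m$, we have $D_{k,m}\lesssim\sqrt{GZ}\,d_{k,m}(r)$ and $\Delta_{\hat k_m(r),m}\lesssim\sqrt{GZ}\,\theta_r$.
\end{lemma}

Consider the first $T$ steps of the run, and let $R+1$ be the last phase that starts within them. Phase $r$ has length at least $g^r$, so $R\log g\le\log T$. By~\eqref{eq:counts}, the sum of the gaps of the arms played is at most $\Rc_{\rm ie}+\Rc_{\rm sc}+\Rc_{\rm ve}+\Rc_{\rm ex}$, where
\begin{align*}
\Rc_{\rm ie}&=(1+u_1)\sum_{k,n}\Delta_{k,n},&
\Rc_{\rm sc}&=\sum_{k,n}\Delta_{k,n}\max_{r\le R}s_{k,n}(r),\\
\Rc_{\rm ve}&=\kappa\log(g)\sum_{r\le R}\sum_{k,n}\Delta_{k,n}q_{k,n}(r),&
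\Rc_{\rm ex}&=\sum_{r\le R}t_{r+1}\sum_m\Delta_{\hat k_m(r),m}.
\end{align*}

Put $B=g\ell(T)/\eps^2$. For $0\le r\le R$, the number $u=u_{r+1}$ satisfies $u/\ell(u)=36g^{r+1}/\eps^2\le G^3T$. Since $\ell(u)\le G\sqrt u$, we get $u\le G^8T^2$ and hence $\ell(u)\le2\ell(T)$. It follows that $u_{r+1}\le18B/\theta_r^2$. An open pair has $d_{k,m}=\theta_r$, so for $1\le r\le R$,
\begin{equation}\label{eq:basic}
s_{k,n}(r)+\kappa\log(g)q_{k,n}(r)\lesssim Bz_{k,n}(r)\le B\max_md_{k,m}(r)^{-2}\le B\theta_r^{-2}.
\end{equation}
With~\eqref{eq:counts} and~\eqref{eq:length}, this gives
\begin{equation}\label{eq:time}
t_{r+1}\lesssim g\theta_r^{-2}+K+B\sum_k\max_md_{k,m}(r)^{-2}\lesssim KB\theta_r^{-2}.
\end{equation}
Since $g\ge2$, each geometric sum over $r$ below is at most an absolute constant times its largest term.

\paragraph{Regret in Initial Exploration:} As $u_1\le72B$, we always have $\Rc_{\rm ie}\lesssim BH$.

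\paragraph{Regret in Screening and Verification when $\zeta=0$:} First consider the terms with $p_{k,n}(r)=0$ and $\Delta_{k,n}>0$. They have $\Delta_{k,n}<2\theta_r$ by~\eqref{eq:dich}. By~\eqref{eq:basic} and Lemma~\ref{lem:three}, their contribution to $\Rc_{\rm sc}+\Rc_{\rm ve}$ is at most a constant times
\[
\sum_{k,n:\Delta_{k,n}>0}\Delta_{k,n}\sum_{r:\,2\theta_r>\Delta_{k,n}}\frac B{\theta_r^2}\lesssim B\sum_{k,n}\frac1{D_{k,n}}\le BMC^*.
\]
Now consider the terms with $p_{k,n}(r)>0$. They have $\Delta_{k,n}\le p_{k,n}/(1-4\eps)$. Also $p_{k,j}\le2D_{k,j}$ for every $j$, and every open pair has $D_{k,m}<2\theta_r$. Therefore~\eqref{eq:screen} gives
\[
\Delta_{k,n}s_{k,n}(r)\lesssim\frac B{\theta_r^2}\max_{m:\,(k,m)\text{ open}}P_{k,m}
\lesssim B\max_m\frac{\big(\sum_jw_{j,m}\sqrt{D_{k,j}}\big)^2}{D_{k,m}^2}.
\]
The right side depends on neither $r$ nor $n$. By Lemma~\ref{lem:three}, these terms contribute $\Oc(BMC^*)$ to $\Rc_{\rm sc}$. By Lemma~\ref{lem:cost}, their contribution to $\Rc_{\rm ve}$ is at most
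\[
\frac{\kappa R\log g}{1-4\eps}\,(1+\Oc(\eps))C^*\le(1+\Oc(\eps))C^*\log T.
\]

\paragraph{Regret in Exploitation when $\zeta=0$:} By~\eqref{eq:dich}, $\Delta_{\hat k_m(r),m}<2\theta_r$. In particular, this gap is zero unless $2\theta_r>\Dm$. Using~\eqref{eq:time} and Lemmas~\ref{lem:ref} and~\ref{lem:three},
\[
\Rc_{\rm ex}\lesssim M\!\!\sum_{r:\,2\theta_r>\Dm}\!\!\Big(\frac g{\theta_r}+K\theta_r+\sum_k\frac{B\theta_r}{\max\{\theta_r,D_k\}^2}\Big)
\lesssim M\Big(\frac g\Dm+K+\sum_k\frac B{D_k}\Big)\lesssim BH.
\]

\paragraph{Regret when $\zeta>0$:} Since $h_{n,m}\le M^2w_{n,m}^2$, Lemma~\ref{lem:robust} gives
\[
z_{k,n}(r)\lesssim M^2GZ\max_m\frac{w_{n,m}^2}{D_{k,m}^2}.
\]
We have $s\lesssim Bz$ and $q\le8z/\eps$, so the third bound in Lemma~\ref{lem:three} yields
\[
\Rc_{\rm sc}+\Rc_{\rm ve}\lesssim M^2GZ\,(B+\eps^{-1}\log T)\,C^*.
\]
By Lemma~\ref{lem:robust} again, plan $r$ contributes to $\Rc_{\rm ex}$ only if $\Dm\lesssim\sqrt{GZ}\theta_r$. By~\eqref{eq:time}, it then contributes $\Oc(KMB\sqrt{GZ}/\theta_r)$. Summing over $r$ gives $\Rc_{\rm ex}\lesssim KMBGZ/\Dm\le KMBGZC^*$. The three terms together are thus $\Oc(G^3Z(B+\log T)C^*)$. By Lemma~\ref{lem:conf} and $1/G\le\eps$,
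\[
\E\big[(\Rc_{\rm sc}+\Rc_{\rm ve}+\Rc_{\rm ex})\one\{\zeta>0\}\big]\lesssim\eps(B+\log T)C^*.
\]

\paragraph{Communication:} Here we consider the whole run, with no limit on time. An exchange after phase $r+1$ requires an open pair in plan $r$. If $\zeta=0$, this implies $\Dm<2\theta_r=g^{-r/2}$, so $r+1\le r^*$. There is no alarm, and the run uses at most $r^*$ rounds. If $\zeta>0$, Lemma~\ref{lem:robust} gives $\Dm\lesssim\sqrt{GZ}\theta_r$, so $r\le r^*+\Oc(\log(GZ))$. Including a possible alarm, the run uses at most $r^*+\Oc(GZ)\one\{\zeta>0\}$ rounds. The expectation of this bound is $r^*+\Oc(G^{-3})$.

\paragraph{Restarts:} We have shown that one run has expected regret at most $(1+\Oc(\eps))C^*\log T+\Oc(BH)$ in its first $T$ steps. A run ends only if $\zeta>0$. The event that run $j$ starts therefore has probability at most $G^{-4(j-1)}$, and it is independent of the rewards of run $j$. Summing over the runs multiplies both expectations by at most $1/(1-G^{-4})$. Finally, the first run has $\zeta=0$ with probability at least $1-G^{-4}$. This proves Theorem~\ref{the:main}.\qed

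\section{Conclusion}

Collaborating agents can stay arbitrarily close to the optimal regret constant for all time while communicating only finitely often. For a known horizon, we found the number of rounds needed for uniformly optimal regret, with its leading constant. The horizon from which $\Oc(c^*\log T)$ regret is available does not depend on the gaps. Our bounds on its logarithm differ by a factor $\log(KM)$, and we have not determined the optimal second order term of the regret.

\appendix

\section{Other related work}\label{app:rw}

Following an estimated solution of the lower bound program is a standard route to asymptotic optimality for a single learner \citep{ls2017,combes2017}. The first of these papers also abandons its plan when new data contradict it. \citet{degenne2020} and \citet{wf2023} give finite-time analyses, and \citet{jin2021} and \citet{ren2024} attain exact constants with few batches. In the collaborative model, agents in addition hold separate data and incur regret while waiting for one another. Our verification step uses the fact that a gap $\Delta$ calls for about $\log(T\Delta^2)$ units of evidence, which goes back to \citet{lai1987}; see also \citet{auer2010}.

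When all agents face the same rewards, communication independent of $T$ was obtained by \citet{wang2020} and \citet{yang2023}. There a single agent can identify the best arm by itself. Accepting a joint hypothesis only when every party passes a local check is a classical device in distributed testing \citep{han1987}.

Lower bounds built on geometrically spaced time windows appear in batched bandits \citep{perchet2016,gao2019} and in collaboration among identical agents \citep{karpov2024}. They give $\Omega(\log T/\log\log T)$ batches in the worst case over the gap. In those models the length of a batch is fixed before it starts. Theorem~\ref{the:rounds} lets any agent interrupt at any time, and handles this with a form of the rectangle argument from communication complexity \citep{kn1997}.

\section{Proof of Lemma~\ref{lem:lb}}

A feasible point for $C^*$ is feasible for $c^*$: for $k=k^*_m$, use the constraint of the runner-up. If $q$ is feasible for $c^*$, then $2q$ is feasible for $C^*$. This proves the first claim.

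Let $\tau_{k,n}(T)$ count the plays of arm $k$ by agent $n$. We may assume that the lower limit is finite. Take a subsequence that attains it and along which $\E[\tau_{k,n}(T)]/\log T\to q_{k,n}<\infty$ for all suboptimal pairs. For $\delta>0$, let $\tilde q=q+\delta$ on suboptimal pairs and $\tilde q=\infty$ on optimal pairs.

Fix $m$ and $k\ne a=k_m^*$. Let $\lambda$ have unique best arms, agree with $\mu$ on the optimal pairs of $\mu$, and satisfy $\lambda'_{k,m}>\lambda'_{a,m}$. Let $E$ be the event $\tau_{a,m}(T)\le T/2$. Uniform efficiency gives $\Pr_\mu(E)+\Pr_\lambda(E^c)\le T^{-1+o(1)}$. The Bretagnolle--Huber inequality and the divergence decomposition \citep[Theorem~14.2 and Lemma~15.1]{ls2020} bound the same sum below by
\[
\tfrac12\exp\Big(-\tfrac12\sum_{j,n}\E_\mu[\tau_{j,n}(T)](\lambda_{j,n}-\mu_{j,n})^2\Big).
\]
Hence $\sum_{j,n}\tilde q_{j,n}(\lambda_{j,n}-\mu_{j,n})^2\ge2$.

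Of any two arms, at least one is suboptimal for any given agent. So each tie between mixed means defines a proper hyperplane in the free coordinates of $\lambda$, and the last inequality extends by continuity to $\lambda$ with ties. For the same reason, $V=v_{k,m}(\tilde q)+v_{a,m}(\tilde q)$ is positive. For $\beta>\Delta_{k,m}/V$, take $\lambda_{k,n}=\mu_{k,n}+\beta w_{n,m}/\tilde q_{k,n}$ and $\lambda_{a,n}=\mu_{a,n}-\beta w_{n,m}/\tilde q_{a,n}$, leaving the other arms unchanged. We get $\beta^2V\ge2$, and therefore $V\le\Delta_{k,m}^2/2$. Thus $\tilde q$ is feasible for $C^*$. Letting $\delta\to0$ gives the claim.\qed

\section{Proof of Lemma~\ref{lem:three}}

Let $q$ be feasible for $C^*$, with finite cost $c$. Define $\bar q$ by replacing each $q_{k_n^*,n}$ with $\max_{k\ne k_n^*}q_{k,n}$. Then $\sum_{k,n}\bar q_{k,n}D_{k,n}\le2c$. For distinct arms $j,k$ we have $1/\bar q_{k,n}\le1/q_{k,n}+1/q_{j,n}$. Choose $j=k_m^*$, or the runner-up of agent $m$ if $k=k_m^*$. This gives $v_{k,m}(\bar q)\le D_{k,m}^2/2$ for all $k,m$.

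In particular $\bar q_{k,n}\ge2w_{n,m}^2/D_{k,m}^2$, so the third sum is at most $c$. By Cauchy--Schwarz,
\[
\Big(\sum_nw_{n,m}\sqrt{D_{k,n}}\Big)^2\le\frac{D_{k,m}^2}2\sum_n\bar q_{k,n}D_{k,n},
\]
so the second sum is at most $c$. The left side is at least $D_k$. Choosing $m$ with $D_{k,m}=D_k$ shows that the first sum is at most the second. Finally, take the infimum over $q$.\qed

\section{Proof of Lemma~\ref{lem:conf}}

We use the usual peeling argument. Partial sums $S_N$ of independent centered $1$-sub-Gaussian variables satisfy $\Pr(\max_{N\le x}|S_N|\ge y)\le2e^{-y^2/(2x)}$ \citep[Theorem~9.2]{ls2020}. Apply this on the blocks $[x_j,x_{j+1})$, where $x_j=(1+\eps)^j$. For $y\ge0$,
\[
\Pr(\zeta_{k,n}>y)\le\sum_{j\ge0}2\exp\Big(-\frac{\ell(x_j)+2y}{2(1+\eps)}\Big)
\le\sum_{j\ge0}\frac{2G^{-7}e^{-y/(1+\eps)}}{(1+j\log(1+\eps))^{2}}
\le\frac{6}{\eps G^7}e^{-y/(1+\eps)}.
\]
Integrating the tail gives $\E[e^{\zeta_{k,n}/(1+2\eps)}]\le1+7\eps^{-2}G^{-7}$. The variables $\zeta_{k,n}$ are independent and $KM/\eps^2\le G^2$, so $\E[Z]\le\exp(7G^{-5})\le1+14G^{-5}$. A union bound gives $\Pr(\zeta>0)\le6G^{-6}$. Hence $\E[Z\one\{\zeta>0\}]=\E[Z]-1+\Pr(\zeta>0)\le G^{-4}$.\qed

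\section{Proof of Lemma~\ref{lem:ref}}

We prove by induction on $r$ that, for all $k,m$,
\begin{equation}\label{eq:ind}
\max\big\{\Omega_{k,m}(r),\ |\hat\mu'_{k,m}(r)-\lambda'_{k,m}|\big\}\le\phi_r(D_{k,m}(\lambda)).
\end{equation}

We first show that~\eqref{eq:ind} implies the other claims for the same $r$. Fix $m$ and write $x_k=\Delta_{k,m}(\lambda)$. For $j\ne k$, both $D_{j,m}(\lambda)$ and $D_{k,m}(\lambda)$ are at most $\max\{x_j,x_k\}$. So, for all $j,k$,
\[
\big|\hat\mu'_{j,m}-\hat\mu'_{k,m}-(x_k-x_j)\big|\le2\phi_r(\max\{x_j,x_k\})\le2\phi_r(x_k)+4\eps x_j.
\]
Maximizing over $j$ gives $\hat\Delta_{k,m}\le x_k+2\phi_r(x_k)$. Choosing $j$ with $x_j=0$ gives $\hat\Delta_{k,m}\ge x_k-2\phi_r(x_k)$. The maps $x\mapsto x\pm2\phi_r(x)$ are increasing, so these bounds pass to $D$ through~\eqref{eq:gaps}. If $X<\theta_r/2$, then $\hat X<\theta_r/2+2\eps\theta_r<\theta_r$. If $X\ge\theta_r/2$, then $2\phi_r(X)=4\eps X$. These two facts give~\eqref{eq:dich} and the bound on $d_{k,m}$.

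Whenever means are exchanged, the definition of $\lambda$ gives $|\hat\mu'_{k,m}(r)-\lambda'_{k,m}|\le\Omega_{k,m}(r)$. Thus~\eqref{eq:ind} holds for $r=1$, since $\Omega_{k,m}(1)\le b(u_1)\le\eps\theta_1$. Assume that it holds for some $r<R$.

Suppose that $(k,m)$ is not open in plan $r$. Then $D_{k,m}(\lambda)\ge\theta_r/2$, so the right side of~\eqref{eq:ind} is the same for $r$ and $r+1$. The width $\Omega_{k,m}$ does not increase, and the estimate is either exchanged or unchanged. So~\eqref{eq:ind} persists.

Suppose that $(k,m)$ is open. Then means are exchanged after phase $r+1$. For $n$ with $w_{n,m}>0$, let $y_n=u_{r+1}\min\{h_{n,m},P_{k,m}/p_{k,n}\}\in(0,u_{r+1}]$. We have $N_{k,n}(r+1)\ge\max\{1,y_n\}$, so $b(N_{k,n}(r+1))\le\sqrt{\ell(u_{r+1})/y_n}$. Summing over these $n$,
\[
\Omega_{k,m}(r+1)\le b(u_{r+1})\Big(\sum_n\max\Big\{w_{n,m},\frac1M\Big\}+\sum_{n:\,p_{k,n}>0}w_{n,m}\sqrt{\frac{p_{k,n}}{P_{k,m}}}\Big)\le3b(u_{r+1})=\eps\theta_{r+1}.
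\]
This completes the induction.\qed

\section{Proof of Lemma~\ref{lem:cost}}

Here $\lambda=\mu$. Let $q^*$ be feasible for $C^*$, and consider a constraint $(k,m,a)$ of~\eqref{eq:oracle}. By~\eqref{eq:dich}, $k\ne k_m^*$ and $\Delta_{k,m}\le p_{k,m}/(1-4\eps)$. By Lemma~\ref{lem:ref}, $\Delta_{a,m}\le2\eps\theta_r+2\phi_r(\Delta_{a,m})$, which forces $\Delta_{a,m}\le4\eps\theta_r\le4\eps p_{k,m}$. Use the constraint of $C^*$ for $k$ and, if $a\ne k_m^*$, also the one for $a$. We obtain
\[
v_{k,m}(q^*)+v_{a,m}(q^*)\le\tfrac12(\Delta_{k,m}^2+\Delta_{a,m}^2)\le\tfrac12(1+9\eps)p_{k,m}^2.
\]
Let $\gamma=(1+9\eps)/(1-\eps)$ and $q=\min\{\gamma q^*,8z/\eps\}$, coordinatewise. Since $1/\min\{x,y\}\le1/x+1/y$, the last display and~\eqref{eq:cap} show that $q$ is feasible for~\eqref{eq:oracle}. As $p\le(1+4\eps)\Delta$, its cost is at most $\gamma(1+4\eps)\sum_{k,n}q^*_{k,n}\Delta_{k,n}$. Take the infimum over $q^*$.\qed

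\section{Proof of Lemma~\ref{lem:robust}}

Fix $m$, let $a$ be a best arm of agent $m$ under $\lambda$, and let $k\ne a$. Write $N=N(r)$ and
\begin{gather*}
x=\lambda'_{a,m}-\lambda'_{k,m}\ge0,\qquad y=\mu'_{a,m}-\mu'_{k,m},\\
\omega=\max\{\Omega_{a,m}(r),\Omega_{k,m}(r)\},\qquad V=v_{a,m}(N)+v_{k,m}(N).
\end{gather*}
Initial exploration and Lemma~\ref{lem:ref} give $\omega\le\min\{\eps\theta_1,\phi_r(x)\}$. Since $\ell\ge1$, we have $V\le2\omega^2$. By the definitions of $\lambda$ and $\zeta$,
\[
|\lambda_{j,n}-\mu_{j,n}|\le2b(N_{j,n})+\sqrt{2\zeta_{j,n}/N_{j,n}}.
\]
Summing with the weights and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:dev}
|x-y|\le4\omega+\sqrt{2\zeta V}\le4\omega(1+\sqrt\zeta).
\end{equation}

Suppose that $y<0$, so that $k$ is truly better than $a$. Let $i$ be the first index in $\{1,\dots,r\}$ with $2\theta_i\le x$, and let $i=r$ if there is none. We claim that
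\begin{equation}\label{eq:survive}
(r-i)\log g\le\frac{\zeta}{1+3\eps}.
\end{equation}
This is clear if $i=r$. Otherwise, Lemma~\ref{lem:ref} shows that each plan $j\in\{i,\dots,r-1\}$ has $0<p_{k,m}(j)\le(1+4\eps)x$ and $a\in A_m(j)$. So $v_{k,m}(q(j))+v_{a,m}(q(j))\le(1+4\eps)^2x^2/2$. The function $v_{k,m}+v_{a,m}$ is convex, nonincreasing and homogeneous of degree $-1$. Since $N\ge\kappa\log(g)\sum_{j=i}^{r-1}q(j)$, it follows that
\[
V\le\frac{(1+4\eps)^2x^2}{2\kappa(r-i)\log g}.
\]
Also $\omega\le2\eps x$. The first inequality in~\eqref{eq:dev}, with $y<0$, now gives
\[
1-8\eps\le(1+4\eps)\sqrt{\frac{\zeta}{\kappa(r-i)\log g}}.
\]
For $\eps\le1/100$ we have $(1+3\eps)(1+4\eps)^2(1-8\eps)^{-2}\le\kappa$, which proves~\eqref{eq:survive}.

Next, $\omega\le4\eps\sqrt g\,\theta_i$. This holds for $i=1$ because $\omega\le\eps\theta_1$, and for $i>1$ because $x<2\theta_{i-1}$. By~\eqref{eq:dev} and~\eqref{eq:survive},
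\[
-y\le16\eps\sqrt g\,(1+\sqrt\zeta)\,e^{\zeta/(2+6\eps)}\,\theta_r\lesssim\sqrt{GZ}\,\theta_r.
\]
The last step uses $1+\zeta\le(2/\eps)e^{\eps\zeta/2}$ and $\frac1{1+3\eps}+\frac\eps2\le\frac1{1+2\eps}$. Taking $k=k_m^*$ when $a\ne k_m^*$, we conclude that $\Delta_{a,m}\lesssim\sqrt{GZ}\theta_r$.

For any $k\ne a$, inequality~\eqref{eq:dev} also gives $y\lesssim(1+\sqrt\zeta)\max\{\theta_r,x\}$. Since $\Delta_{k,m}=\Delta_{a,m}+y$ and $1+\zeta\lesssim Z$, every arm satisfies
\[
\Delta_{k,m}\lesssim\sqrt{GZ}\max\{\theta_r,\Delta_{k,m}(\lambda)\}.
\]
By~\eqref{eq:gaps}, the same bound holds with $D$ in place of $\Delta$. Lemma~\ref{lem:ref} gives $\max\{\theta_r,D_{k,m}(\lambda)\}\le2d_{k,m}$ and $\Delta_{\hat k_m,m}(\lambda)<2\theta_r$, and both claims follow.\qed

\section{Proof of Lemma~\ref{lem:sched}}

Let $\bar r=\lfloor\log_gT\rfloor$, and let $r_1$ be the first plan of a run that has no open pair. Phases $1,\dots,r_1$ end with scheduled rounds, at which alarms can be reported. If the horizon has not been reached by then, we have $r_1\le\bar r$. All later plans of \alg\ coincide with plan $r_1$, so the counts $N(\bar r+1)$ are already known. The variant reaches these counts in one block, in which an agent $n$ that finishes early plays $\hat k_n$. It then holds one round to report alarms. If there is one, a new run starts. Otherwise each agent $n$ plays $\hat k_n$ until time $T$. This adds at most one round per run.

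The bounds on $\Rc_{\rm ie}$, $\Rc_{\rm sc}$ and $\Rc_{\rm ve}$ hold with $R=\bar r$, because the added plans equal plan $r_1$. If $\zeta=0$, then $\hat k_m(r_1)=k_m^*$ by~\eqref{eq:dich}, and there is no further regret.

Let $\zeta>0$. The block has length $\Oc(K\log(eT)/(\eps\theta_{r_1}^2))$, and Lemma~\ref{lem:robust} gives $\Delta_{\hat k_m,m}\le\Delta_{\hat k_m,m}^2/\Dm\lesssim GZ\theta_{r_1}^2C^*$. Exploitation within the block therefore costs $\Oc(G^2ZC^*\log(eT))$. If no alarm is reported, Lemma~\ref{lem:robust} applies with $r=\bar r+1$, for which $\theta_r^2\le1/T$. The remaining steps then cost $\Oc(MGZC^*)$. Both terms are within the bound $\Oc(G^3Z(B+\log T)C^*)$ used in Section~\ref{sec:anal}.\qed

\section{Proof of Theorem~\ref{the:rounds}}

For distinct $x,y\in[0,1]$, let $\nu(x,y)$ be the instance with $\mu_{1,1}=x$, $\mu_{1,2}=1-y$ and $\mu_{2,1}=\mu_{2,2}=1/2$. Arm $1$ is best if $x>y$, and arm $2$ is best otherwise. The gap is $|x-y|/2$, and $C^*=4/|x-y|$. So the expected number of suboptimal plays up to time $T$ is at most $8\Lambda/(x-y)^2$.

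Draw $x$ uniformly from $[1/4,3/4]$ and use the instance $\nu(x,x-2\Delta)$, whose gap is $\Delta$. Call a time window \emph{silent} if it contains no round. We show that each of the $r$ disjoint windows $(t,\Gamma t]$, $t\in\{1,\Gamma,\dots,\Gamma^{r-1}\}$, is silent with probability at most $133/J$. The theorem follows by summing over the windows and choosing a value of $x$ that does at least as well as the average.

Fix $t$. Let $F$ be the complete history through time $t$, including all random seeds. Given $F$, let each agent continue through the window as if it received no message. Let $\alpha_1(x)$ be the probability that agent $1$ sends nothing and plays arm $1$ in at least half of the window. Let $\alpha_2(x)$ be the probability that it sends nothing and plays arm $2$ in more than half. Let $\beta(y)$ be the probability that agent $2$ sends nothing. These are functions of $F$ and of the indicated parameter only. The two continuations use independent rewards. Under $\nu(x,y)$, the conditional probability of a silent window is therefore $(\alpha_1(x)+\alpha_2(x))\beta(y)$.

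Let $\sigma=J^{-3}t^{-1/2}\ge4\Delta$. Take a progression $x_i=x_1+(i-1)\sigma$, $i=1,\dots,J$, in $[1/4,3/4]$, and set $y_i=x_i-2\Delta$. Under any two of the instances $\nu(x_i,y_j)$, the laws of $F$ have divergence at most $t(J\sigma)^2=J^{-4}$. By Pinsker's inequality, their total variation distance is at most $J^{-2}$. Let $\E_0$ denote expectation under $\nu(x_1,y_1)$.

For $i\ne j$, the difference $x_i-y_j$ has the sign of $i-j$ and absolute value at least $\sigma/2$. Under $\nu(x_i,y_j)$ there are thus at most $32J^6\Lambda t$ suboptimal plays in expectation. Half of the window is at least $J^8\Lambda t/4$ steps. Markov's inequality and the total variation bound give
\[
\E_0[\alpha_2(x_i)\beta(y_j)]\le\frac{129}{J^2}\quad(i>j),\qquad
\E_0[\alpha_1(x_i)\beta(y_j)]\le\frac{129}{J^2}\quad(i<j).
\]
Any numbers $a_i\in[0,1]$ satisfy $\sum_ia_i\le1+\sum_{i<j}a_ia_j$, by Bonferroni's inequality for independent events. Apply this to $a_i=\alpha_1(x_i)\beta(y_i)$ and to $a_i=\alpha_2(x_i)\beta(y_i)$, and drop two of the four factors in each product. We obtain
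\[
\sum_i\big(\alpha_1(x_i)+\alpha_2(x_i)\big)\beta(y_i)\le2+\sum_{i<j}\alpha_1(x_i)\beta(y_j)+\sum_{i>j}\alpha_2(x_i)\beta(y_j).
\]
The right side has expectation at most $131$ under $\E_0$. Evaluating the $i$th term on the left under $\nu(x_i,y_i)$ instead adds at most $J\cdot J^{-2}\le1$ in total. So the probability of silence, averaged over the progression, is at most $132/J$.

Finally, cut $[1/4,3/4]$ into intervals of length $J\sigma\le J^{-2}$ and a shorter remainder. Each full interval is a disjoint union of such progressions. The remainder has probability at most $2/J^2\le1/J$. The window is therefore silent with probability at most $133/J$.\qed

\section{Proof of Lemma~\ref{lem:M}}

Let $\Delta=1/(2\sqrt T)$. Consider the two instances with $\mu_{1,1}=1/2\pm\Delta$ and all other means equal to $1/2$. In both, every agent has gap $\Delta$, and $C^*=2/\Delta$. The laws of the history up to time $T$ have divergence at most $2T\Delta^2=1/2$, and hence total variation distance at most $1/2$. The two instances have opposite best arms, so for each agent and each step the two error probabilities sum to at least $1/2$. On one of the instances, $\Rc(T)\ge MT\Delta/4=MC^*/32$.\qed

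\end{document}
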